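# Sharp Rates for the Gaussian Kernel Three-Pass Regression Filter with Polynomial Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel three-pass regression filter is meant to capture nonlinearity and discard irrelevant factors at once. Jat and Padha obtain a parametric rate for it by giving the transformed predictors a factor structure. We ask what remains of that rate when the predictors themselves follow an i.i.d. Gaussian factor model with at least one irrelevant factor. The target is a polynomial of degree $d$ in the relevant factors, and the kernel is Gaussian with a deterministic bandwidth. The proxies are fixed in number and independent of the irrelevant factors and idiosyncratic errors. If the proxies do not outnumber the irrelevant factors, the forecast error from $T$ observations is at least of order $T^{-1/(2D)}$, where $D\in\{d,d+1\}$ is explicit. For a squared factor the bound is $T^{-1/6}$. Larger numbers of proxies give a staircase of exponents. When the number of predictors is of order $T$, we attain these bounds on explicit ranges of the proxy budget. In that regime, with idiosyncratic noise and $D\ge3$, no fixed number of such proxies attains $T^{-1/2}$.

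## 1 Introduction

Diffusion index forecasts (Stock and Watson, 2002) use the leading factors of a panel whether or not they matter for the target. The three-pass regression filter of Kelly and Pruitt (2015) uses proxies to extract only the relevant ones. It needs one proxy per relevant factor, however many irrelevant factors there are.

Jat and Padha (2024) apply this filter to $M$ kernel features of the predictors. They assume that the features follow an approximate factor model and prove a forecast error of order $T^{-1/2}+M^{-1/2}$. Their applications use the Gaussian kernel, for which $M$ is infinite. A natural improvement would replace their assumption with an ordinary factor model for the $N$ observed predictors, while keeping the customary rate $T^{-1/2}+N^{-1/2}$ (Bai and Ng, 2006).

We show that this is impossible in general, even with i.i.d. Gaussian factors, a polynomial target and proxies independent of the irrelevant factors and idiosyncratic errors. A narrow kernel multiplies the relevant signal by a function of the irrelevant factors. A wide kernel magnifies chance correlations between those factors and the proxies. We prove a lower bound for this trade-off over all such proxies and all deterministic bandwidths. For $N\asymp T$ we match it on explicit ranges of the proxy budget. The exponent depends on the degree of the target, on an iterated Laplacian of the target, and on the number of proxies relative to the number of *irrelevant* factors.

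We know of no earlier lower bound for this filter. Kutateladze (2022) uses a feature-space factor model for kernel principal components and notes that its finite-$M$ theory does not extend to the Gaussian kernel. Singer, Krivobokova and Munk (2017) give upper bounds for kernel partial least squares, with the number of components set by a stopping rule. Ahn and Bae (2022) show that surplus components can harm linear partial least squares. The barriers of Donhauser, Wu and Yang (2021) for kernel regression arise from a growing effective dimension, whereas our number of factors is fixed.

We borrow three ideas. Wide kernels order polynomials by degree, as is known from the flat-limit literature (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021; see Alvarez, 2026, for centered kernels). High-dimensional spherical noise mainly rescales a Gaussian kernel (El Karoui, 2010). Our pure-noise proxies are a Gaussian sketch in the sense of Yang, Pilanci and Wainwright (2017).

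Section 2 explains the mechanism and Section 3 sets out the model. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The appendix contains the proofs.

### Definitions and notations

The $T\times L$ proxy matrix is $Z$, the vector of ones is $\iota_T$, and $J_T=I_T-\iota_T\iota_T'/T$. We use multi-index notation, and write $|a|$ for the Euclidean norm of a vector and $\nabla^2$ for the Laplacian. The relation $A\lesssim_p B$ means that $A\le C_TB$ with probability tending to one, for some $C_T=O_p(1)$. If $A$ and $B$ depend on a vector or function in a stated space, one $C_T$ serves for the whole space.

## 2 Kernel Method

Let $\mathcal K(x,\tilde x)=\exp(-|x-\tilde x|^2/2\sigma^2)$. Put $\lambda=N/\sigma^2$, $v=x/\sqrt N$ and $w(v)=e^{-\lambda|v|^2/2}$. Then

$$
\sum_t a_t\mathcal K(x_t,x)=w(v)\sum_\alpha\frac{\lambda^{|\alpha|}}{\alpha!}\Big(\sum_t a_tw(v_t)v_t^\alpha\Big)v^\alpha. \tag{2.1}
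$$

As an informal illustration, let $v=(f,g)$, let the target be $f^d$, and take $\lambda$ small. The factor $w$ introduces the unwanted term $-\lambda f^dg^2/2$. Fitting $f^d$ requires $\sum_t a_tf_t^d$ to be of order $\lambda^{-d}$, so $|a|$ is at least of order $\lambda^{-d}T^{-1/2}$. If the weights are unrelated to $g$, then $\sum_t a_tg_t$ is of order $|a|$. The forecast therefore loads on $g$ with a coefficient of order at least $\lambda^{1-d}T^{-1/2}$.

These two errors balance at $T^{-1/(2d)}$. The theorems account for two further effects: spare proxies can cancel chance correlations, and demeaning can cost an extra power of $\lambda$.

## 3 The Estimator

The first two passes of the filter give

$$
\hat F(x)=Z'J_TZ\,\big(Z'J_T\mathcal K(X,X')J_TZ\big)^{-1}Z'J_T\,\big(\mathcal K(x_t,x)\big)_{t\le T},
$$

where $\mathcal K(X,X')$ is the kernel matrix. The third pass regresses $y_{t+h}$ on a constant and $\hat F(x_t)$. Thus the forecast function $\hat y$ is the least squares fit in

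$$
\mathcal S=\{c+\phi_a:\ c\in\mathbb R,\ a\in\operatorname{col}(J_TZ)\},\qquad \phi_a=\sum_{t=1}^Ta_t\mathcal K(x_t,\cdot).
$$

Every such $a$ satisfies $\sum_ta_t=0$.

**Assumption 1** (Data generating process). For $t=0,\dots,T$,

$$
x_t=\Phi F_t+\varepsilon_t,\qquad y_{t+h}=\mu(f_t)+\eta_{t+h},\qquad F_t=(f_t',g_t')'.
$$

1. The vectors $f_t$ and $g_t$ have dimensions $K_f,K_g\ge1$, with $K=K_f+K_g$ and $\Phi'\Phi=NI_K$.
2. $F_t\sim N(0,\Delta_F)$ with $\Delta_F$ diagonal and positive definite, and $\varepsilon_t\sim N(0,\tau^2I_N)$ with $\tau\ge0$. The error $\eta_{t+h}$ has mean zero and finite variance. The three sequences are i.i.d. and mutually independent.
3. $\mu$ is a polynomial of degree $d\ge1$.
4. $N\to\infty$ with $T$, while $K_f,K_g,\Delta_F,\tau,\mu$ and the law of $\eta_{t+h}$ are fixed.

Periods $1,\dots,T$ form the estimation sample. Period $0$ is an independent evaluation draw. We measure a forecast function by

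$$
\mathcal R(\phi)=\big\{\mathbb E\,(\phi(x_0)-\mu(f_0))^2\big\}^{1/2},
$$

where the expectation is over period $0$ only. Its square is the excess out-of-sample loss over the infeasible best forecast.

**Assumption 2** (Proxies and bandwidth). The number $L\ge1$ is fixed. The collection $(Z,f_1,\dots,f_T)$ is independent of $(g_t,\varepsilon_t)_{t\le T}$. The bandwidth $\sigma=\sigma_T>0$ is deterministic.

This is our counterpart of the requirement that proxies not load on irrelevant factors. The proxies may otherwise be tailored to $\mu$, to $\sigma$ and to the whole path of $f_t$. The choice $Z=y$, used in the main forecast comparisons of Jat and Padha, is allowed.

## 4 Theoretical Results

Define the *effective degree*

$$
D=\begin{cases}d+1&\text{if $d$ is even and }(\nabla^2)^{d/2}\mu\ne0,\\ d&\text{otherwise.}\end{cases}
$$

For $1\le m\le D$, define

$$
r_m=T^{-\frac1{2(D-m+1)}}+\mathbf 1\{\tau>0\}\Big((NT)^{-\frac1{2D}}+N^{-\frac12}\Big).
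$$

For every $m\ge1$, let

$$
\ell_m=\binom{K_g+m}{m}-\binom{K_g+\lfloor m/2\rfloor}{\lfloor m/2\rfloor}.
$$

This counts the monomials in $g$ of degree at most $m$ that have an odd exponent. In particular, $\ell_1=K_g$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $1\le m\le d$ and $L\le\ell_m$. Then*

$$
r_m\lesssim_p\inf_{\phi\in\mathcal S}\mathcal R(\phi).
$$

The bound covers all of $\mathcal S$, so changing the coefficients of the third pass cannot improve it. To match it, put $k=\lceil D/2\rceil$ and

$$
n_m=\binom{K+m-1}{K}-\binom{K_f+m-1}{K_f},\qquad L_m=\binom{K_f+2k}{K_f}-1+n_m.
$$

**Theorem 2.** *Suppose Assumption 1 holds, $N\asymp T$ and $1\le m\le D$. Form $z_t\in\mathbb R^{L_m}$ by listing the monomials in $f_t$ of degrees $1,\dots,2k$, appending $n_m$ zeros, and adding i.i.d. $N(0,I_{L_m})$ noise independent of everything else. With $\sigma^2=N/r_m$,*

$$
\mathcal R(\hat y)=O_p(r_m).
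$$

For $N\asymp T$ and $m\le d$, the optimal rate with at most $L$ proxies is therefore exactly $r_m$ whenever $L_m\le L\le\ell_m$. These ranges are nonempty for large $K_g$. The gaps between them are relatively short, since $\ell_m$ and $L_{m+1}$ are both $(1+o(1))K_g^m/m!$ as $K_g\to\infty$. The proxies that move the filter from one step to the next are pure noise.

Idiosyncratic errors impose a limit on every fixed budget.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\tau>0$, $N\asymp T$ and $D\ge3$. Then*

$$
\mathbb P\Big(\inf_{\phi\in\mathcal S}\mathcal R(\phi)\le T^{-\frac12+\frac1{12L}}\Big)\to0.
$$

We do not claim that $1/(12L)$ is sharp.

**Remark 1.** The slow rates come from the filter. Estimating $K$ principal components on half of the sample and fitting a degree-$d$ polynomial in them on the other half gives error $O_p(T^{-1/2}+N^{-1/2})$. The appendix verifies this.

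**Remark 2.** Our results do not contradict Jat and Padha, whose hypotheses concern the transformed predictors. By a union bound, Theorems 1 and 3 also cover selection from a bounded number of deterministic bandwidths. They do not cover unrestricted data-driven bandwidths, or automatic proxies after the first, which depend on the predictors.

## 5 Examples

Let $N\asymp T$. Table 1 gives the optimal rate when the proxy budget lies between $L_1$ and $K_g$.

| Target | $D$ | Optimal rate |
|---|---|---|
| $f_1$ | 1 | $T^{-1/2}$ |
| $f_1f_2$ | 2 | $T^{-1/4}$ |
| $f_1^2$ or $f_1^3$ | 3 | $T^{-1/6}$ |
| $f_1^4$ or $f_1^5$ | 5 | $T^{-1/10}$ |

*Table 1: Dependence on the target.*

A square is harder than an interaction of the same degree. The proof of Lemma 3.5 traces this to the demeaning matrix $J_T$.

Table 2 takes $\mu(f)=f^3$ with one relevant and seven irrelevant factors.

| Proxy budget | Optimal rate, $\tau=0$ | Optimal rate, $\tau>0$ |
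|---|---|---|
| 4 to 7 | $T^{-1/6}$ | $T^{-1/6}$ |
| 11 to 28 | $T^{-1/4}$ | $T^{-1/4}$ |
| 46 to 112 | $T^{-1/2}$ | $T^{-1/3}$ |

*Table 2: Dependence on the number of proxies.*

## 6 Conclusion

In the Gaussian factor model studied here, with $N\asymp T$, suitable proxies and bandwidths make the kernel filter consistent for every polynomial target. Its best rate can nevertheless be far slower than $T^{-1/2}$. Under Assumption 2, the number of proxies needed to improve that rate grows with the number of irrelevant factors, a cost that the linear filter avoids.

## A Technical Appendix

### A.1 Proofs of Theoretical Results

The kernel is rotation invariant, so we may take the columns of $\Phi/\sqrt N$ as the first coordinate axes. Then $v_t=(u_t,e_t)$, where

$$
u_t=(p_t,q_t)=F_t+N^{-1}\Phi'\varepsilon_t,\qquad e_t\sim N(0,\tau^2N^{-1}I_{N-K}).
$$

Here $p_t$ and $q_t$ are noisy versions of $f_t$ and $g_t$. The block $e_t$ is omitted if $\tau=0$. The coordinates of $v_t$ are independent Gaussians whose variances $s_i$ have a bounded sum. Hence $|v_t|$ has bounded moments and $\max_t|v_t|^2=O_p(\log T)$. The collections $(Z,(p_t)_t)$, $(q_t)_t$ and $(e_t)_t$ are mutually independent.

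We regard forecasts as functions of $v$ and write $\mu$ for $\mu(p)$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $v_0$, let $\|\cdot\|_T$ be the empirical $L^2$ norm, and let $\|\cdot\|_*$ be their sum. For $\phi=c+\phi_a\in\mathcal S$, put $\delta=\|\phi-\mu\|$. Then

$$
|\mathcal R(\phi)-\delta|\le C\tau N^{-1/2}. \tag{A.1}
$$

For small $\lambda$, define $W(v)=\exp\{-\frac\lambda2\sum_i(1-\lambda s_i)v_i^2\}\le1$. When applied to a block of $v$, both $W$ and $w$ use only that block's coordinates.

**Lemma 1.** *Let $\xi_t$ be i.i.d. and independent of a subspace $\mathcal V\subset\mathbb R^T$ of dimension at most $L$.*

1. *If $\mathbb E\chi(\xi_t)=0$, then $\mathbb E\sup_{a\in\mathcal V,|a|\le1}|\sum_ta_t\chi(\xi_t)|^2\le L\,\mathbb E\chi(\xi_t)^2$.*
2. *If $\xi_t$ is a standard Gaussian vector and $\chi_1,\dots,\chi_L$ are fixed, linearly independent, mean-zero polynomials, then $|a|\lesssim_p\max_l|\sum_ta_t\chi_l(\xi_t)|$ on $\mathcal V$.*
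3. *If $\xi_t=e_t$, $\tau>0$ and $\lambda\to0$, then $|a|\lesssim_p|\sum_ta_tW(e_t)e_t|$ on $\mathcal V$. The same holds with $w$.*

*Proof.* Condition on $\mathcal V$, enlarge it to dimension $L$, and let the columns of $U$ be an orthonormal basis. Item 1 follows by summing variances over these columns.

Item 2. Let $\Xi=(\chi_l(\xi_t))_{t,l}$ and $B=\Xi'U$. By Cauchy–Binet, $\det B=\sum_S\det\Xi_S\det U_S$, summed over sets $S$ of $L$ rows. Distinct minors of $\Xi$ are uncorrelated, because its rows are independent and centered. If $\Sigma$ is the covariance of a row, then

$$
\mathbb E(\det B)^2=L!\det\Sigma\sum_S(\det U_S)^2=L!\det\Sigma>0.
$$

The determinant is a Gaussian polynomial of bounded degree, so Fact 1 in Section A.2 gives $1/\det B=O_p(1)$. Since $B=O_p(1)$, also $B^{-1}=O_p(1)$.

Item 3. With either weight, the vectors $Y_t=W(e_t)e_t$ are symmetric and satisfy $\mathbb E\big||Y_t|^2-\tau^2\big|\to0$. The products $Y_s'Y_t$, $s<t$, are uncorrelated and have variance at most $\tau^4/N$. Thus $U'(Y_s'Y_t)_{s,t}U\to\tau^2I_L$ in probability. ∎

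**Lemma 2.** *Under Assumptions 1 and 2, if $\lambda\to\lambda_*\in(0,\infty]$, then $1\lesssim_p\delta$ on $\mathcal S$.*

*Proof.* Let $\xi=q_1/\sqrt s$ be the standardized first irrelevant coordinate. Put $\tilde\mu=\mu-\mathbb E\mu$ and $\rho=\lambda s/(1+\lambda s)\to\rho_*\in(0,1]$. Integrate $\phi-\mu$ against $\tilde\mu(p)He_j(\xi)$, where $He_j$ is the monic Hermite polynomial. The intercept drops out, and Gaussian integration by parts in $\xi$ gives

$$
\sum_tb_t\chi_j(\xi_t)=\|\tilde\mu\|^2\mathbf 1\{j=0\}+O(\delta),\qquad
\chi_j(\xi)=\rho^{j/2}He_j(\sqrt\rho\,\xi)e^{-\rho\xi^2/2}. \tag{A.2}
$$

Here $b_t$ is $a_t(1+\lambda s)^{-1/2}$ times the integral over the other coordinates. So $b$ ranges over a space of dimension at most $L$ that is independent of $(\xi_t)_t$.

We claim that $|b|\lesssim_p\delta$. Given $\pi>0$, Lemma 1.2 provides $C$ such that $|b|\le C\max_{l\le L}|\sum_tb_t\xi_t^{2l-1}|$ with probability at least $1-\pi$. At $\rho=\rho_*$, the $\chi_j$ with odd $j$ span a dense subspace of the odd functions in Gaussian $L^2$, because polynomials are dense under any Gaussian weight. For any $\kappa>0$, we can therefore fix finite combinations of them that are within $\kappa$ of each $\xi^{2l-1}$ for all large $T$. By Lemma 1.1, substituting these combinations changes the maximum by at most $|b|/(2C)$, except with probability at most $4C^2L^2\kappa^2$. Taking $\kappa$ small and using (A.2) proves the claim.

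Lemma 1.1 now gives $\sum_tb_t\chi_j(\xi_t)=(\mathbb E\chi_j)\sum_tb_t+O_p(\delta)$. Since $\mathbb E\chi_2=-\rho(1+\rho)^{-3/2}$ stays away from zero, (A.2) with $j=2$ yields $\sum_tb_t=O_p(\delta)$. The case $j=0$ then yields $\|\tilde\mu\|^2\lesssim_p\delta$, and $\|\tilde\mu\|^2$ has a positive limit. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $\lambda\to0$, and $L\le\ell_m$ for some fixed $m\ge1$. Put $\tilde a_t=a_tW(p_t)W(e_t)$. Let $\theta=|c|\lambda^{d/2}$ for even $d$ and $\theta=0$ for odd $d$. On $\mathcal S$, for each fixed integer $j\ge1$:*

1. $\lambda^m|\tilde a|\lesssim_p\delta$.
2. $\lambda^j|c|\lesssim_p\lambda^j+\delta+\lambda^{2j}|\tilde a|$.
3. $\lambda^j\lesssim_p\lambda^j\theta+\delta+\lambda^{d+2j}(\log T)^{d/2}|\tilde a|$.

*If also $\lambda\log T\to0$, then $|a|\lesssim_p|\tilde a|$ and:*

4. $\tau\lambda N^{-1/2}|a|\lesssim_p\delta$.
5. $1\lesssim_p\delta+\theta+\lambda^D\sqrt T\,|a|$.

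*Proof.* Define

$$
\mathcal L_\alpha\psi=\mathbb E\,\partial^\alpha(\psi/w)(v_0)=\mathbb E\,(\psi H_\alpha/w)(v_0),\qquad H_\alpha(v)=\prod_is_i^{-\alpha_i/2}He_{\alpha_i}(v_i/\sqrt{s_i}).
$$

We have $\mathbb Ew^{-4}=\prod_i(1-4\lambda s_i)^{-1/2}\to1$. So $\mathcal L_\alpha$ is uniformly bounded on $L^2$ for each fixed $\alpha$ supported on the block $u$. For these $\alpha$:

- $\mathcal L_\alpha\mu=\mathbb E\partial^\alpha\mu+O(\lambda)$.
- $\mathcal L_\alpha1\asymp\lambda^{|\alpha|/2}$ if every $\alpha_i$ is even, and $\mathcal L_\alpha1=0$ otherwise.

For every $\alpha$, the Gaussian moment generating function gives $\mathcal L_\alpha\phi_a=\lambda^{|\alpha|}M_\alpha$, where $M_\alpha=\sum_ta_tW(v_t)v_t^\alpha$. Hence, for $\alpha$ supported on $u$,

$$
\lambda^{|\alpha|}M_\alpha=\mathcal L_\alpha(\mu-c)+O(\delta). \tag{A.3}
$$

Item 1. Choose $L$ multi-indices $\gamma$ on $q$, each with $|\gamma|\le m$ and an odd entry. Symmetry gives $\mathcal L_\gamma(\mu-c)=0$, so $|\sum_t\tilde a_tW(q_t)q_t^\gamma|\le C\delta\lambda^{-m}$. The function $(W(q)-1)q^\gamma$ has mean zero and norm $O(\lambda)$. By Lemma 1.1, deleting $W(q_t)$ changes the sum by $O_p(\lambda|\tilde a|)$. Now apply Lemma 1.2.

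Items 2 and 3. Let $\beta$ be supported on $p$, and obtain $\beta^+$ by adding the exponent $2j$ on $q_1$. With $\kappa=\mathbb E[W(q)q_1^{2j}]/\mathbb EW(q)=O(1)$, Lemma 1.1 gives

$$
|M_{\beta^+}-\kappa M_\beta|=\Big|\sum_t\tilde a_tp_t^\beta\,W(q_t)(q_{t1}^{2j}-\kappa)\Big|\lesssim_p(\log T)^{|\beta|/2}|\tilde a|.
$$

Let $s$ be the variance of $q_1$. As $\mu-c$ does not depend on $q_1$,

$$
\mathcal L_{\beta^+}(\mu-c)=(2j-1)!!\Big(\frac{\lambda}{1-\lambda s}\Big)^j\mathcal L_\beta(\mu-c).
$$

Multiply the first display by $\lambda^{|\beta|+2j}$ and use (A.3). Since $\kappa\lambda^{2j}=o(\lambda^j)$, we obtain

$$
\lambda^j|\mathcal L_\beta(\mu-c)|\lesssim_p\delta+\lambda^{|\beta|+2j}(\log T)^{|\beta|/2}|\tilde a|.
$$

Taking $\beta=0$ gives item 2. For item 3, take $|\beta|=d$ with $\partial^\beta\mu\ne0$, and note that

$$
\mathcal L_\beta(\mu-c)=\partial^\beta\mu+O(\lambda+\theta). \tag{A.4}
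$$

For the remaining claims, $\lambda\log T\to0$ implies $\min_tW(v_t)\to1$ in probability. In particular, $|a|\lesssim_p|\tilde a|$.

Item 4. Suppose $\tau>0$, and let $\alpha$ range over the unit multi-indices on $e$. The functions $H_\alpha/w$ are orthogonal, with squared norms $O(N)$, and $\mathcal L_\alpha(\mu-c)=0$. Bessel's inequality gives $\lambda|\sum_ta_tW(v_t)e_t|\le C\sqrt N\delta$. Apply Lemma 1.3 to the weights $a_tW(u_t)$.

Item 5. If $D=d$, combine (A.3) and (A.4) with the Cauchy–Schwarz bound $|M_\beta|\lesssim_p\sqrt T|a|$.

Otherwise $d=2n$ and $(\nabla^2)^n\mu$ is a nonzero constant. The variance of $W(e_t)$ is $O(\tau^4\lambda^2/N)$. The constraint $\sum_ta_t=0$, Lemma 1.1 and item 4 therefore give $\sum_ta_tW(e_t)=O_p(\delta)$. Write $W(u)=e^{-\lambda S(u)/2}$. By Taylor's theorem,

$$
0\le1-W(u)\sum_{i=0}^n\frac{(\lambda S(u)/2)^i}{i!}\le(\lambda|u|^2)^{n+1}.
$$

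It follows that

$$
\Big|\sum_{i=0}^n\frac{\lambda^{n+i}}{2^ii!}\sum_ta_tW(v_t)S(u_t)^i\Big|\lesssim_p\delta+\lambda^{2n+1}\sqrt T|a|.
$$

For $|\alpha|=2i$, (A.3) gives $\lambda^{n+i}M_\alpha=\lambda^{n-i}\mathbb E\partial^\alpha\mu+O(\lambda+\delta+\theta)$. The coefficients of $S(u)$ differ from those of $|u|^2$ by $O(\lambda)$. So the sum on the left equals $(\nabla^2)^n\mu/(2^nn!)+O(\lambda+\delta+\theta)$. Since $D=2n+1$, item 5 follows. ∎

Lemmas 4–6 are under the hypotheses of Theorem 2. There $\lambda=r_m$, so

$$
T^{-1/2}\le\lambda^{D-m+1},\qquad \tau T^{-1}\le C\lambda^D,\qquad \lambda^{2D}T\le C. \tag{A.5}
$$

Let $\mathcal V^+=\operatorname{col}(\iota_T,Z)$. For $a\in\mathcal V^+$, define

$$
P_{\beta,\gamma}=\sum_ta_tw(v_t)p_t^\beta q_t^\gamma,\qquad
Q_{\beta,\gamma}=P_{\beta,\gamma}-\kappa_\gamma P_{\beta,0},\qquad
\kappa_\gamma=\frac{\mathbb E[w(q)q^\gamma]}{\mathbb Ew(q)}.
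$$

Let the vector $P$ collect the $P_{\beta,0}$ with $|\beta|\le2k$. Let $Q$ collect the $n_m$ quantities $Q_{\beta,\gamma}$ with $\gamma\ne0$ and $|\beta|+|\gamma|<m$. Finally, put

$$
\mathcal K^0(v_t,v)=w(v_t)w(v)e^{\lambda u_t'u},\qquad\phi_a^0=\sum_ta_t\mathcal K^0(v_t,\cdot).
$$

**Lemma 4.** *On $\mathcal V^+$:*

1. *$|Q_{\beta,\gamma}|\lesssim_p|a|$ for each fixed $\beta,\gamma$.*
2. *With probability tending to one, $a\mapsto(P,Q)$ is a bijection onto $\mathbb R^{L_m+1}$. Moreover, $|a|\lesssim_pT^{-1/2}|P|+|Q|$.*
3. $\|\phi_a-\phi_a^0\|_*\lesssim_p\tau\lambda T^{-1/2}|a|$.

*Proof.* Write $a_t=T^{-1/2}(z_{1t}'b_1+z_{2t}'b_2)$. Here $z_{1t}$ contains the constant and the noisy monomials, and $z_{2t}$ contains the pure-noise proxies. By the law of large numbers, $|a|\asymp|b|$ with probability tending to one.

Item 1. Each coefficient of the linear form $b\mapsto Q_{\beta,\gamma}$ is $T^{-1/2}$ times a sum of centered i.i.d. variables with bounded variance.

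Item 2. We have $T^{-1/2}P=Gb_1+o_p(|b|)$, where $G$ is the nonsingular Gram matrix of the monomials in $f_t$ of degree at most $2k$. Also $Q=\Gamma_1b_1+\Gamma_2b_2$ with $\Gamma_1=O_p(1)$. Given $(v_t)_t$, the square matrix $\Gamma_2$ has i.i.d. centered Gaussian columns. Their covariance converges in probability to the Gram matrix of the linearly independent polynomials $f^\beta(g^\gamma-\mathbb Eg^\gamma)$. Thus $\Gamma_2^{-1}=O_p(1)$. Solving for $b_1$ and then $b_2$ proves the inequality, and equality of dimensions gives the bijection.

Item 3. Since $\mathcal K^0e^{\lambda|e_t'e|}\le1$, the difference $\mathcal K-\mathcal K^0$ equals $\lambda\mathcal K^0e_t'e$ up to an error of at most $\lambda^2(e_t'e)^2$. It suffices to take $b$ to be a coordinate vector and bound second moments at each $v_s$, $0\le s\le T$.

The linear terms with $t\ne s$ are uncorrelated, by the symmetry $e_t\mapsto-e_t$. Their weighted sum has $L^2$ norm $O(\lambda N^{-1/2})$. Their errors contribute $O(\lambda^2\sqrt T/N)$ by the triangle inequality. The whole term with $t=s$ is at most $|a_s|\lambda|e_s|^2$, which has norm $O(\lambda T^{-1/2})$. All these terms vanish if $\tau=0$. Now use $N\asymp T$. ∎

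**Lemma 5.** *There is $\phi^*\in\mathcal S$ with $\|\phi^*-\mu\|_*=O_p(\lambda)$.*

*Proof.* By Lemma 4.2, choose $a^0,a^1\in\mathcal V^+$, both with $Q=0$, as follows.

- For $a^0$, set $P_{\beta,0}=\lambda^{-|\beta|}\partial^\beta\mu(0)$ for all $|\beta|\le2k$.
- For $a^1$, set $P_{\beta,0}=\lambda^{1-2k}$ at $\beta=(2k,0,\dots,0)$, and set the other entries of $P$ to zero.

Then $\sqrt T|a^0|\lesssim_p\lambda^{-d}$ and $\sqrt T|a^1|\lesssim_p\lambda^{1-2k}$. We use $a^1$ to make the weights sum to zero.

For any $a\in\mathcal V^+$ with $Q=0$, expanding $1=w(u_t)e^{\lambda|u_t|^2/2}$ gives

$$
\mathbb Ew(e)\sum_ta_t=\sum_{|\beta|+|\gamma|\le k}\frac{(\lambda/2)^{|\beta|+|\gamma|}}{\beta!\,\gamma!}\kappa_{2\gamma}P_{2\beta,0}+O_p(\lambda^{k+1}\sqrt T|a|). \tag{A.6}
$$

Indeed, the Taylor remainder has the stated order. Replacing $w(e_t)$ by its mean costs $O_p(\tau\lambda T^{-1/2}|a|)$, by Lemma 1.1. The nonzero $Q_{2\beta,2\gamma}$ cost $O_p(\lambda^{\lceil m/2\rceil}|a|)$, by Lemma 4.1. Both costs are absorbed by (A.5), because $D-\lfloor m/2\rfloor\ge k$.

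For $a^1$, the right side of (A.6) is $\lambda^{1-k}\{(2^kk!)^{-1}+o_p(1)\}$. For $a^0$, the terms with $|\beta|=k$ add up to $\lambda^{-k}(\nabla^2)^k\mu(0)/(2^kk!)$. This is zero: either $2k>d$, or $2k=d=D$ and the iterated Laplacian vanishes by the definition of $D$. All other terms are $O_p(\lambda^{1-k})$.

Hence $a=a^0+\nu a^1$ sums to zero for some $\nu=O_p(1)$, so that $a\in\operatorname{col}(J_TZ)$. Since $2k-1\le D$,

$$
|a|\lesssim_p\lambda^{-D}T^{-1/2}\le\lambda^{1-m}.
$$

Set $\phi^*=\phi_a$. Lemma 4.3 and (A.5) give $\|\phi_a-\phi_a^0\|_*=O_p(\lambda)$. Next,

$$
\phi_a^0(v)=w(v)\sum_{|\beta|+|\gamma|\le2k}\frac{\lambda^{|\beta|+|\gamma|}P_{\beta,\gamma}}{\beta!\,\gamma!}p^\beta q^\gamma+R(v),
\qquad |R(v)|\le\sum_t|a_t|(\lambda|u_t||u|)^{2k+1}.
$$

Thus $\|R\|_*=O_p(\lambda^{2k+1-D})=O_p(\lambda)$. The terms with $\gamma=0$ add up to $\mu(p)+\nu\lambda p_1^{2k}/(2k)!$. For $\gamma\ne0$, write $P_{\beta,\gamma}=\kappa_\gamma P_{\beta,0}+Q_{\beta,\gamma}$. The corresponding coefficient is then $O_p(\lambda^{|\gamma|}+\lambda^m|a|)=O_p(\lambda)$. Finally, use $|w(v)-1|\le\lambda|v|^2$. ∎

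**Lemma 6.** *On $\mathcal S$, $\|\phi\|\lesssim_p\|\phi\|_T$.*

*Proof.* Because $\sum_ta_t=0$, Cauchy–Schwarz and (2.1) give

$$
\sqrt T|a|\,\|\phi\|_T\ge\sum_ta_t\phi(v_t)=\sum_\alpha\frac{\lambda^{|\alpha|}}{\alpha!}\Big(\sum_ta_tw(v_t)v_t^\alpha\Big)^2.
$$

Apply Lemma 4.2 to the terms on $u$ of degree at most $2k$, which determine $P$ and $Q$. If $\tau>0$, also apply Lemma 1.3 to the linear terms on $e$, noting that $\min_tw(u_t)\to1$ in probability. We obtain

$$
(\lambda^{2k}+\tau\lambda)T^{-1/2}|a|\lesssim_p\|\phi\|_T. \tag{A.7}
$$

Put $n=2k+2D$ and expand $\mathcal K^0=\exp\{-\frac\lambda2(|u_t-u|^2+|e_t|^2+|e|^2)\}$ to order $n-1$ in $\lambda$. This writes $\phi=\psi+R$, where $\psi$ is a polynomial of degree at most $2n$ in $(u,|e|^2)$. By Lemma 4.3, (A.5) and (A.7),

$$
\|R\|_*\lesssim_p(\lambda^n\sqrt T+\tau\lambda T^{-1/2})|a|\lesssim_p\|\phi\|_T.
$$

These polynomials form a deterministic space of bounded dimension. By Fact 2 in Section A.2, an orthonormal basis of it has bounded fourth moments. Its empirical Gram matrix is therefore $I+O_p(T^{-1/2})$. So $\|\psi\|\le2\|\psi\|_T$ on the whole space with probability tending to one, and the triangle inequality completes the proof. ∎

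**Proof of Theorem 1.** Suppose first that $\tau>0$. Given $x_0$, the coordinates of $f_0$ are independent Gaussians with variances of order $1/N$. Cauchy–Schwarz and integration by parts give

$$
\operatorname{Var}(\mu(f_0)\mid x_0)\ge\operatorname{Var}(f_{0i}\mid x_0)\,\big(\mathbb E[\partial_i\mu(f_0)\mid x_0]\big)^2.
$$

The mean of the last factor tends to $\mathbb E(\partial_i\mu(f_0))^2$, which is positive for some $i$. So every forecast has $\mathcal R\ge N^{-1/2}/C$.

By (A.1), $\delta\le C\mathcal R$ whether or not $\tau=0$. It remains to prove $r\lesssim_p\delta$ on $\mathcal S$, where

$$
r=T^{-1/(2(D-m+1))}+\mathbf 1\{\tau>0\}(NT)^{-1/(2D)}\le2T^{-1/(2D)}.
$$

If this fails, there is a subsequence along which, with probability bounded away from zero, some $\phi\in\mathcal S$ has $\delta=o(r)$. Pass to a further subsequence on which $\lambda$ converges in $[0,\infty]$. Lemma 2 forces $\lambda\to0$. After discarding events of small probability, we may treat the $O_p(1)$ factors in Lemma 3 as constants.

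Item 1 gives $|\tilde a|\le C\delta\lambda^{-m}$. For even $d$, item 2 with $j=d/2$ then gives $\theta\le C(\lambda^{d/2}+\delta)\to0$, since $m\le d$. Item 3 with $j=1$ gives

$$
\lambda\le C\{\lambda\theta+\delta+\lambda^2\delta(\log T)^{d/2}\}.
$$

Hence $\lambda\le C\delta$. As $\lambda$ is deterministic, $\lambda\log T\to0$, and items 4 and 5 apply.

Item 5 gives $T^{-1/2}\le C\lambda^D|a|$. Combining this with item 1 yields

$$
T^{-1/2}\le C\lambda^{D-m}\delta\le C\delta^{D-m+1}.
$$

If $\tau>0$, combining it with item 4 yields

$$
(NT)^{-1/2}\le C\lambda^{D-1}\delta\le C\delta^D.
$$

Thus $r\le C\delta$, a contradiction. ∎

**Proof of Theorem 2.** Take $\phi^*$ from Lemma 5. The sample values of $\hat y-\phi^*$ are the projection of $(y_{t+h}-\phi^*(v_t))_t$ onto the sample values of $\mathcal S$. That space has dimension at most $L_m+1$ and is independent of $(\eta_{t+h})_t$. Therefore

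$$
\|\hat y-\phi^*\|_T\le\|\mu-\phi^*\|_T+O_p(\tau N^{-1/2}+T^{-1/2})=O_p(\lambda).
$$

Lemma 6 transfers this bound to $\|\cdot\|$. Lemma 5 and (A.1) then give $\mathcal R(\hat y)=O_p(\lambda)=O_p(r_m)$. ∎

**Proof of Theorem 3.** Suppose the claim fails. By (A.1), along a subsequence and with probability bounded away from zero, some $\phi\in\mathcal S$ has

$$
\delta\le CT^{-1/2+1/(12L)}\le CT^{-5/12}.
$$

As in the proof of Theorem 1, we may assume $\lambda\to0$ and treat the factors in Lemma 3 as constants. Use that lemma with $m=2L$, which is allowed since $\ell_{2L}\ge L$. Note that $\theta\le\lambda|c|$.

Items 1 and 2 with $j=L$ give $\lambda^L|c|\le C(\lambda^L+\delta)$. Item 3 with $j=L$ then gives, for large $T$,

$$
\lambda^L\le C\delta(\log T)^{d/2}\le T^{-1/3}.
$$

So $\lambda\log T\to0$ and $T^{1/(12L)}\le\lambda^{-1/4}$. Item 4 now gives $|a|\le C\lambda^{-5/4}$.

With $j=1$, item 2 gives $\theta\to0$, and item 3 then gives $\lambda\le C\delta$. Finally, item 5 and $D\ge3$ yield

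$$
1\le C\lambda^{D-5/4}\sqrt T\le C\delta^{7/4}\sqrt T\le CT^{-11/48},
$$

a contradiction. ∎

**Proof of Remark 1.** Since $\mathbb E|v_t|^4=O(1)$, the second-moment matrix from the first half of the sample is within $O_p(T^{-1/2})$ of its mean in Frobenius norm. That mean has a gap of constant order after its $K$th eigenvalue. Condition on the first half. By the Davis–Kahan theorem, a rotation of the $K$ component scores of a new observation differs from $F_t$ by a Gaussian vector with root mean square $O_p(T^{-1/2}+N^{-1/2})$. Hence $\mu(f_t)$ lies within that $L^2$ distance of a degree-$d$ polynomial in the scores. Apply the projection argument from the proof of Theorem 2 to the second half. The empirical and population norms are equivalent on these polynomials, by the last paragraph of the proof of Lemma 6. ∎

### A.2 Two Facts on Gaussian Polynomials

Let $Y\ne0$ be a polynomial of degree at most $n$ in any finite number of jointly Gaussian variables.

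**Fact 1** (Carbery and Wright, 2001, Theorem 8). There is an absolute constant $C$ such that $\mathbb P\big(|Y|\le s(\mathbb EY^2)^{1/2}\big)\le Cn\,s^{1/n}$ for all $s>0$.

**Fact 2** (Hypercontractivity; Janson, 1997, Chapter 5). There is a constant $C_n$, depending only on $n$, such that $\mathbb EY^4\le C_n(\mathbb EY^2)^2$.
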